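# A Short Regret Analysis of Exploration Bonuses in Undiscounted Discrete and Continuous Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the regret bounds of Qian, Fruit, Pirotta and Lazaric for SCAL⁺ and C-SCAL⁺, two algorithms that explore an undiscounted Markov decision process (MDP) by adding a bonus to the empirical rewards. The algorithms are unchanged, and one argument covers both finite and Hölder continuous MDPs. Optimism follows directly from the stopping rule of the planner, and all concentration follows from Markov's inequality and Hoeffding's lemma. The proof also reduces the additive term in the original bounds. An appendix, not needed for the main theorem, removes the number of next states from the leading term.

## 1 Introduction

A simple way to make a reinforcement learning agent explore is to pay it a *bonus* for rarely tried actions and let it plan in its empirical model. Strehl and Littman (2008) analysed this approach for discounted problems, and Azar et al. (2017) for finite horizons. In the undiscounted setting, UCRL2 (Jaksch et al., 2010), UCCRL (Ortner and Ryabko, 2012) and SCAL (Fruit et al., 2018) instead optimize over a confidence set of models. Qian et al. (2018, 2019) showed that a bonus suffices here too, provided that a bound $c$ on the span of the optimal bias is known. Their algorithms are SCAL⁺ for finite MDPs and C-SCAL⁺ for continuous ones.

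The proof of Qian et al. (2018) has several layers. Optimism rests on the theory of the span-constrained optimal gain from Fruit et al. (2018). Aggregation is handled through two auxiliary continuous MDPs and a comparison of value iteration on different state spaces. Estimation errors are controlled by Freedman's inequality and an optional skipping theorem.

Later work by other authors treats different algorithms. Hong et al. (2025) give a short tabular analysis through a discounted approximation, but they use a known horizon and a bonus larger by $\sqrt S$, and their regret scales as $S\sqrt{AT}$. Boone and Zhang (2024) and Zamir et al. (2026) reach the minimax rate in finite MDPs with variance-aware algorithms and analyses. None of these results implies the theorem for SCAL⁺ or C-SCAL⁺.

In this paper we remove the three layers.

- **No constrained gain.** We compare the vector returned by the planner with the optimal bias, at the states where their difference is smallest. This gives optimism without identifying the limit of the planner or the problem it solves.
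- **No auxiliary MDP.** An empirical average can be applied to any function on the original state space. The same comparison therefore works under aggregation.
- **No variances or stopping times.** One Hoeffding bound, applied to finitely many test functions, controls rewards and transitions together.

The result is the main theorem of Qian et al. (2018). Write $C=\max\{c,r_{\max}\}$.

**Theorem 1.** *Suppose that the optimal bias has span at most $c$. In a weakly communicating MDP with $S$ states, $A$ actions and at most $\Gamma$ next states per state-action pair, SCAL⁺ has regret*
$$\widetilde O\big(C\sqrt{\Gamma SAT}\big)$$
*with high probability. In an MDP on $[0,1]$ with Hölder parameters $L$ and $\alpha$, C-SCAL⁺ has regret*
$$\widetilde O\big(C\max\{1,L\}\sqrt A\;T^{(\alpha+2)/(2\alpha+2)}\big)$$
*with high probability.*

The original summary writes $L$ for $\max\{1,L\}$. That form presumes $L$ is not small, since every bandit problem satisfies the Hölder condition for all $L>0$. Theorems 5 and 8 below also recover the detailed bounds of Qian et al., including their logarithmic factors and their finer dependence on $L$.

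Several ingredients are classical. Telescoping within episodes and counting visits come from Jaksch et al. (2010), and the union bound over subsets from Weissman et al. (2003). Testing the bonus on the optimal bias alone is the idea of Qian et al. Our optimism lemma adapts the value iteration bound of Odoni (1969), using the monotonicity of span truncation observed by Fruit et al. (2018). Each step is proved below.

## 2 Preliminaries

### 2.1 Markov decision processes

The MDP has state space $\mathcal S$, a set of $A$ actions, transition kernel $p$, and rewards in $[0,r_{\max}]$ with mean $r$. For a bounded measurable $f$, a function $F(s,a)$ and a randomized policy $\pi$, write
$$Pf(s,a)=\int f(s')\,p(ds'|s,a),\qquad Qf=r+Pf,\qquad \pi F(s)=\sum_a\pi(a|s)F(s,a).$$
Let $\mathrm{sp}(f)=\sup f-\inf f$. As in Qian et al., the optimal gain $g^*\in[0,r_{\max}]$ and bias $h^*$ satisfy
$$g^*+h^*(s)=\max_a Qh^*(s,a),\qquad \mathrm{sp}(h^*)\le c. \tag{1}$$
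Weak communication is used only through this optimality equation. We shift $h^*$ so that $0\le h^*\le c$. The algorithms commute with a rescaling of the rewards, so **we choose units in which $c+r_{\max}=1$**.

The following assumption describes both settings.

**Assumption 2.** *The state space has a known partition $\mathcal I$ into $S$ measurable cells. For a known $\eta\ge0$, all actions $a$, and all $s,s'$ in a common cell,*
$$|r(s,a)-r(s',a)|\le r_{\max}\eta,\qquad \|p(\cdot|s,a)-p(\cdot|s',a)\|_1\le\eta .$$

A finite MDP has singleton cells and $\eta=0$.

A *pair* $x=(I,a)$ consists of a cell and an action. Let $\mathcal J(x)$ be the set of cells $J$ with $p(J|s,a)>0$ for some $s\in I$, and let $\Gamma=\max_x|\mathcal J(x)|\le S$. We regard vectors indexed by cells as functions of $s$, and functions of pairs as functions of $(s,a)$.

### 2.2 Planning with a truncated span

For a finite MDP with optimal Bellman operator $\mathcal L$, put
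$$\mathcal Tv=\min\{\mathcal Lv,\ \min\mathcal Lv+c\}.$$
The planner ScOpt (Fruit et al., 2018) iterates $\mathcal T$ from $0$, up to additive constants. It stops when $\mathrm{sp}(\mathcal Tv-v)$, plus a nonnegative term that vanishes geometrically, is at most a given $\varepsilon$. It returns $v$ and, if one exists, a randomized policy whose one-step backup of $v$ equals $\mathcal Tv$. We use only this description.

### 2.3 The learning problem

At time $t$ the agent plays $a_t$ in $s_t$, receives $r_t$ and moves to $s_{t+1}$. We write $x_t$ for the pair played. The regret is $\Delta(T)=\sum_{t\le T}(g^*-r_t)$, which is at most $T$. Fix $\delta\in(0,1)$ and let $\ell_t=\ln(2SAt/\delta)$. All constants in $O(\cdot)$ are absolute.

We need two facts from probability. Hoeffding's lemma states that a centred variable $X$ with values in an interval of length one satisfies $\mathbb Ee^{\lambda X}\le e^{\lambda^2/8}$ for all real $\lambda$. Markov's inequality shows that, for any adapted sequence $(Y_i)$ and fixed $n$,
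$$\mathbb E[e^{Y_i}\mid\text{past}]\le1\ \text{ for all } i\quad\Longrightarrow\quad \mathbb P(Y_1+\dots+Y_n>y)\le e^{-y}. \tag{2}$$

## 3 SCAL⁺: a direct analysis

We describe the algorithm under Assumption 2, check that its planner is well defined, prove optimism, and bound the regret.

### 3.1 The algorithm

Episode $k$ starts at time $t_k$. Let $N_k(x)$ count the earlier plays of $x$, and let $N_k^+=\max\{1,N_k\}$. Let $\bar r_k(x)$ be the average reward of those plays, or any value in $[0,r_{\max}]$ if there are none. Fix a reference state $\bar s$ and define
$$\widehat P_kf(x)=\frac{f(\bar s)+\sum_{t<t_k:\,x_t=x}f(s_{t+1})}{N_k(x)+1},\qquad b_k=\sqrt{\frac{7\ell_{t_k}}{N_k^+}}+\eta+\frac{c}{N_k+1}. \tag{3}$$
Put $\widehat Q_kf=\bar r_k+b_k+\widehat P_kf$. On functions constant on cells, this is the backup of an empirical MDP with $S$ states. The formula also makes sense for $f=h^*$, which need not be constant on cells.

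Each episode has two stages.

1. **Plan.** Give each action of the empirical MDP a copy with the same transitions and zero reward. Run ScOpt with accuracy $\varepsilon_k=r_{\max}/\sqrt{t_k}$. Let $v_k$ be the returned vector, and let $\pi_k$ be the returned policy with each copy merged into its original.
2. **Act.** Repeatedly draw an action from $\pi_k$ at the current state. If its pair $x$ has already been played $N_k^+(x)$ times in this episode, discard the draw and start the next episode. Otherwise play it.

With singleton cells, this is SCAL⁺.

### 3.2 What is needed from ScOpt

The copies do not affect the Bellman operator $\mathcal L_kv=\max_a\widehat Q_kv$. Let $\mathcal T_k$ be its truncation.

**Termination.** Every empirical transition puts mass at least $1/t_k$ on the cell of $\bar s$. Hence $\mathcal L_k$ contracts the span of differences by the factor $1-1/t_k$. Truncation is monotone and commutes with adding constants, so it does not increase the span of differences. Thus $\mathrm{sp}(\mathcal T_kv-v)\to0$ along the iteration.

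**Existence of the policy.** After a shift, every iterate satisfies $0\le v\le c$. A zero-reward copy then has backup $\widehat P_kv\le\min\{\mathcal L_kv,c\}\le\mathcal T_kv$, while a greedy action has backup $\mathcal L_kv\ge\mathcal T_kv$. A mixture of the two attains $\mathcal T_kv$.

Merging the copies can only raise the backup. After shifting $v_k$, we therefore have
$$0\le v_k\le c,\qquad \mathrm{sp}(\mathcal T_kv_k-v_k)\le\varepsilon_k,\qquad \mathcal T_kv_k\le\pi_k\widehat Q_kv_k. \tag{4}$$

### 3.3 Optimism of the exploration bonus

**Lemma 3.** *With probability at least $1-\delta/3$, in every episode and at every $(s,a)$:*

*(a) $\;Qh^*\le\widehat Q_kh^*\le Qh^*+2b_k$;*

*(b) $\;\widehat Q_kv\le Qv+2b_k+\sqrt{\Gamma/N_k^+}\;$ for all $v\in[0,c]^{\mathcal I}$.*

*Proof.* Fix a pair $x$ and a time $t$, and let $N$ count the plays of $x$ before $t$. For a fixed $f:\mathcal S\to[0,c]$, put
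$$M(f)=\sum_{i<t}\mathbf 1\{x_i=x\}\big(r_i+f(s_{i+1})-Qf(s_i,a_i)\big).$$
Given the history up to $a_i$, the indicator is known and $r_i+f(s_{i+1})\in[0,1]$ has mean $Qf(s_i,a_i)$. By Hoeffding's lemma, (2) applies to the sum $\lambda M(f)-\lambda^2N/8$. For fixed $n\ge1$, the choices $\lambda=\pm4\sqrt{y/n}$ give
$$\mathbb P\big(N=n,\ |M(f)|>\sqrt{ny}\,\big)\le2e^{-2y}.$$

Apply this to $f=h^*$ with $y=2\ell_t$. Apply it also, with $y=\Gamma+2\ell_t$, to the at most $2^\Gamma$ functions $c\mathbf 1_B$, where $B$ is a union of cells in $\mathcal J(x)$. Over all $x$, $t$ and $n\le t$, the failure probability is at most
$$\sum_{t\ge1}4SAt\,e^{-4\ell_t}\le\frac\delta4\sum_{t\ge1}t^{-3}\le\frac\delta3 .$$

Almost surely, for $v\in[0,c]^{\mathcal I}$, the quantity $M(v)$ is an affine function of the coordinates of $v$ in $\mathcal J(x)$. Its absolute value is therefore largest at a vertex $c\mathbf 1_B$. Outside the failure event,
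$$|M(h^*)|\le\sqrt{2N\ell_t},\qquad |M(v)|\le\sqrt{N(\Gamma+2\ell_t)}\quad\text{for all } v\in[0,c]^{\mathcal I}. \tag{5}$$

Now take $t=t_k$, $x=(I,a)$ and $s\in I$. If $N\ge1$, then
$$\big|\bar r_k(x)+\widehat P_kf(x)-Qf(s,a)\big|\le\frac{|M(f)|}{N}+\eta+\frac c{N+1}. \tag{6}$$
Indeed, Assumption 2 gives $|Qf(s_i,a)-Qf(s,a)|\le\eta$ for $s_i\in I$, and the extra sample $\bar s$ moves the average of $f$ by at most $c/(N+1)$. If $N=0$, the left side of (6) is at most $1\le b_k$. Both claims follow from (3), (5) and (6). ∎

*Remark.* The appendices of Qian et al. use a capped bonus, which lies between $\min\{1,b_k\}$ and $b_k$. The left side of (6) never exceeds $1$, so Lemma 3 and all that follows hold for that version too.

**Lemma 4 (Optimism).** *If $\widehat Q_kh^*\ge Qh^*$, then $\;g^*+v_k\le\pi_k\widehat Q_kv_k+\varepsilon_k$.*

*Proof.* Let $\mu=\inf(v_k-h^*)$. Since $v_k\ge h^*+\mu$, the hypothesis and (1) give
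$$\mathcal L_kv_k\ge g^*+\mu+h^*.$$
Since $0\le h^*\le c$, it follows that $\min\mathcal L_kv_k+c\ge g^*+\mu+h^*$ as well. Hence
$$\mathcal T_kv_k-v_k\ge g^*+\mu-(v_k-h^*).$$
The right side has supremum $g^*$. The left side has span at most $\varepsilon_k$, so it is at least $g^*-\varepsilon_k$ everywhere. The last inequality of (4) finishes the proof. ∎

### 3.4 Regret analysis of SCAL⁺

**Theorem 5.** *Under (1) and Assumption 2, with probability at least $1-\delta$, for all $T\ge2$,*
$$\Delta(T)=O\Big(C\Big(\sqrt{\Gamma SAT\ln(T/\delta)}+\sqrt\Gamma\,\ln^{3/2}(T/\delta)+\eta T\Big)\Big).$$

Taking $\eta=0$ proves the first half of Theorem 1. The detailed bound of Qian et al. has the same leading term and the larger additive term $S^2A\ln^2(T/\delta)$.

Lemmas 3 and 4 give a one-step inequality in the true MDP, and it remains to sum it. Let $k_t$ be the episode in which $a_t$ is played, and let $m=k_T$.

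**Lemma 6.** *Fix $T$ and $W\ge1$. For each $k\le m$, let $\Phi_k$ be a function on $\mathcal S$ of span at most $8$, and let $w_k$ be a function from pairs to $[0,W]$, both determined when episode $k$ starts. Outside an event of probability $e^{-2\ell_T}$, if*
$$g^*+\Phi_k\le\pi_k(Q\Phi_k+w_k) \tag{7}$$
*holds for all $k\le m$, then*
$$\Delta(T)\le4\sum_{t\le T}w_{k_t}(x_t)+O\big(m+\sqrt{T\ell_T}+W\ell_T\big).$$

*Proof.* We sum over draws, including the discarded ones, because each draw has conditional law $\pi_k$. The first $T$ steps use $T+m-1\le2T$ draws. For a draw $a$ at state $s$ in episode $k$, let $w=w_k(s,a)$ and
$$Z=g^*+\Phi_k(s)-\begin{cases}r_t+\Phi_k(s_{t+1})&\text{if it is played at time } t,\\ Q\Phi_k(s,a)&\text{if it is discarded.}\end{cases}$$
Set $Z=w=0$ instead if step $T$ is over or if (7) fails at $s$. Both conditions are known before the draw.

We have $|Z|\le9$ and, given the past, $\mathbb EZ\le\mathbb Ew$. Let $\lambda=\min\{1/(9W),\sqrt{\ell_T/T}\}$. Since $e^z\le1+z+z^2$ for $z\le1$,
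$$\mathbb Ee^{\lambda(Z-2w)}\le1-\lambda\,\mathbb Ew+\lambda^2(162+8W\,\mathbb Ew)\le e^{162\lambda^2}.$$
By (2), outside an event of probability $e^{-2\ell_T}$, the first $2T$ draws satisfy
$$\sum(Z-2w)\le324\lambda T+2\ell_T/\lambda=O\big(\sqrt{T\ell_T}+W\ell_T\big).$$

Suppose that (7) holds throughout. Within an episode the values of $\Phi_k$ telescope over the played draws, and at most one draw is discarded. Hence $\sum Z\ge\Delta(T)-17m$. A discarded pair was played earlier in the same episode, so $\sum w\le2\sum_{t\le T}w_{k_t}(x_t)$. ∎

*Proof of Theorem 5.* Put $n_t=N_{k_t}^+(x_t)$. If time $t$ is the $j$-th play of its pair, the episode rule gives $j\le2n_t$. Each completed episode contains a pair played exactly $N_k^+$ times, so it contributes at least $1$ to $\sum_t1/n_t$. Using $\sum_{j\le n}j^{-1/2}\le2\sqrt n$ and the Cauchy–Schwarz inequality over pairs,
$$m-1\le\sum_{t\le T}\frac1{n_t}\le\sum_{t\le T}\frac1{\sqrt{n_t}}\le\sqrt{8SAT}. \tag{8}$$

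Since $\Delta(T)\le T$, we may assume $\eta\le1$ and $T\ge SA$. Then $\ell_T\le3\ln(T/\delta)$. On the event of Lemma 3, Lemmas 3(b) and 4 give (7) with
$$\Phi_k=v_k,\qquad w_k=2b_k+\sqrt{\Gamma/N_k^+}+\varepsilon_k=O\Big(\sqrt{\Gamma\ell_T/N_k^+}+\eta\Big),$$
where we used $N_k^+\le t_k\le T$. Lemma 6 with $W=O(\sqrt{\Gamma\ell_T})$, together with (8), yields
$$\Delta(T)=O\big(\sqrt{\Gamma SAT\ell_T}+\sqrt\Gamma\,\ell_T^{3/2}+\eta T\big).$$
The failure probability over all $T$ is at most $\delta/3+\sum_Te^{-2\ell_T}\le\delta/3+\delta/2$. ∎

## 4 C-SCAL⁺: the continuous case

### 4.1 The algorithm

Let $\mathcal S=[0,1]$, with the smoothness condition used by Ortner and Ryabko (2012) and Qian et al.

**Assumption 7.** *There are $L,\alpha>0$ such that, for all $s,s'$ and $a$,*
$$|r(s,a)-r(s',a)|\le r_{\max}L|s-s'|^\alpha,\qquad\|p(\cdot|s,a)-p(\cdot|s',a)\|_1\le L|s-s'|^\alpha.$$

The partition into $S$ equal intervals satisfies Assumption 2 with $\eta=LS^{-\alpha}$. For this partition, the algorithm of Section 3.1 is C-SCAL⁺.

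### 4.2 Regret analysis of C-SCAL⁺

**Theorem 8.** *Under (1) and Assumption 7, with probability at least $1-\delta$, for all $T\ge2$,*
$$\Delta(T)=O\Big(C\Big(S\sqrt{AT\ln(T/\delta)}+\sqrt S\,\ln^{3/2}(T/\delta)+LS^{-\alpha}T\Big)\Big).$$
*For a given $T$, let $\sigma=(\alpha L\sqrt{T/A})^{1/(\alpha+1)}$ and $S=\lceil\sigma\rceil$. Then*
$$\Delta(T)=\widetilde O\big(C(R+\sqrt{AT})\big),\qquad R=L^{\frac1{\alpha+1}}A^{\frac\alpha{2\alpha+2}}T^{\frac{\alpha+2}{2\alpha+2}}.$$
*The term $\sqrt{AT}$ can be dropped when $\sigma\ge1$, as the choice $S=\sigma$ of Qian et al. requires.*

*Proof.* The first bound is Theorem 5 with $\Gamma\le S$. For the second, use $\sigma\le S\le\sigma+1$ and
$$\sigma\sqrt{AT}=\alpha^{\frac1{\alpha+1}}R\le2R,\qquad L\sigma^{-\alpha}T=\alpha^{-\frac\alpha{\alpha+1}}R\le2R.$$
If $\sigma\ge1$, the first of these also gives $\sqrt{AT}\le2R$. ∎

Both $R$ and $\sqrt{AT}$ are at most $\max\{1,L\}\sqrt A\,T^{(\alpha+2)/(2\alpha+2)}$. This completes the proof of Theorem 1.

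## 5 Conclusion

The guarantees of SCAL⁺ and C-SCAL⁺ follow from one concentration lemma, one comparison with the optimal bias, and one telescoping sum. The planner enters only through (4), so any planner with those three properties has the same guarantees.

Qian et al. noted that $\sqrt\Gamma$ appears in their regret bound but not in their bonus, and asked whether it can be removed. Appendix A removes it from the leading term by choosing a different $\Phi_k$ in Lemma 6.

## References

- M. G. Azar, I. Osband and R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.
- V. Boone and Z. Zhang. Achieving tractable minimax optimal regret in average reward MDPs. arXiv:2406.01234, 2024.
- R. Fruit, M. Pirotta, A. Lazaric and R. Ortner. Efficient bias-span-constrained exploration-exploitation in reinforcement learning. ICML, 2018. arXiv:1802.04020.
- K. Hong, W. Chae, Y. Zhang, D. Lee and A. Tewari. Reinforcement learning for infinite-horizon average-reward linear MDPs via approximation by discounted-reward MDPs. AISTATS, 2025. arXiv:2405.15050.
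- T. Jaksch, R. Ortner and P. Auer. Near-optimal regret bounds for reinforcement learning. JMLR 11, 2010.
- H. Lee and M. Oh. Minimax optimal reinforcement learning with quasi-optimism. ICLR, 2025.
- A. R. Odoni. On finding the maximal gain for Markov decision processes. Operations Research 17, 1969.
- R. Ortner and D. Ryabko. Online regret bounds for undiscounted continuous reinforcement learning. NIPS, 2012. arXiv:1302.2550.
- J. Qian, R. Fruit, M. Pirotta and A. Lazaric. Exploration bonus for regret minimization in undiscounted discrete and continuous Markov decision processes. arXiv:1812.04363, 2018.
- J. Qian, R. Fruit, M. Pirotta and A. Lazaric. Exploration bonus for regret minimization in discrete and continuous average reward MDPs. NeurIPS, 2019.
- A. L. Strehl and M. L. Littman. An analysis of model-based interval estimation for Markov decision processes. JCSS 74, 2008.
- T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú and M. J. Weinberger. Inequalities for the $L_1$ deviation of the empirical distribution. HP Labs technical report, 2003.
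- G. Zamir, M. Zurek and Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.

## Appendix A. Removing Γ from the leading term

Nothing above depends on this appendix. We split $v_k$ as $h^*+(v_k-h^*)$, following Azar et al. (2017). The second part is usually controlled through its variance (see, e.g., Zamir et al., 2026), and quadratic potentials serve a related purpose in Lee and Oh (2025). We use an exponential potential.

**Theorem 9.** *Under (1) and Assumption 2, with probability at least $1-\delta$, the same algorithm satisfies, for all $T\ge1$,*
$$\Delta(T)=O\Big(C\Big(\sqrt{SAT\ell_T}+\Gamma SA\,\ell_T^2+\eta T\Big)\Big).$$

For $\alpha=1$ and fixed $L$ and $A$, C-SCAL⁺ with $S=\lceil T^{1/3}\rceil$ therefore has regret $\widetilde O(CT^{2/3})$. Theorem 1 gives $\widetilde O(CT^{3/4})$.

*Proof.* As before, assume $\eta\le1$.

**Concentration.** Fix $x$, $t$ and $v\in[0,c]^{\mathcal I}$, and let $u=v-h^*$, so that $|u|\le1$. The variables
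$$Y_i=\mathbf 1\{x_i=x\}\big(u(s_{i+1})-\ln Pe^u(s_i,a_i)\big)$$
satisfy the hypothesis of (2). Thus $\sum_{i<t}Y_i\le4\Gamma\ell_t$, except with probability $e^{-4\Gamma\ell_t}$.

Apply this to all $v$ with values in $\{0,c/t,\dots,c\}$ on $\mathcal J(x)$ and zero elsewhere. There are at most $(t+1)^\Gamma\le e^{\Gamma\ell_t}$ of them, so the total failure probability is at most $\sum_tSAe^{-3\ell_t}\le\delta/6$.

Rounding an arbitrary $v$ down to this grid lowers each observed $u(s_{i+1})$ by at most $1/t$ and does not increase $Pe^u$. Hence $\sum_{i<t}Y_i\le4\Gamma\ell_t+1$ for all $v\in[0,c]^{\mathcal I}$. Within a cell, $\ln Pe^u$ varies by at most $e^2\eta$. The extra sample $\bar s$ moves the average of $u$ by at most $2/(N_k+1)$. Therefore
$$\widehat P_ku\le\ln Pe^u+d_k,\qquad d_k=\frac{4\Gamma\ell_{t_k}+3}{N_k^+}+e^2\eta. \tag{9}$$
When $N_k=0$, this holds because $|u|\le1$.

**The potential.** Work on this event and that of Lemma 3. Put
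$$u=v_k-h^*,\qquad\psi=e^{1+u}\in[1,e^2],\qquad z=2b_k+d_k+\varepsilon_k,\qquad G=g^*+h^*-\pi_kQh^*.$$
By (1), $G\ge0$. Since $\widehat Q_kv_k=\widehat Q_kh^*+\widehat P_ku$, Lemma 4, Lemma 3(a) and (9) give
$$G\le\pi_kz+\pi_k\ln\frac{P\psi}{\psi}\le\pi_kz+\frac{\pi_kP\psi}{\psi}-1.$$
Multiplying by $\psi$ and using $G\ge0$, we obtain
$$G\le\psi G\le e^2\pi_kz+\pi_kP\psi-\psi.$$
This is (7) with $\Phi_k=h^*+\psi$, whose span is at most $e^2<8$, and
$$w_k=e^2z=O\Big(\sqrt{\ell_T/N_k^+}+\Gamma\ell_T/N_k^++\eta\Big).$$

**Summation.** The inequality $j\le2n_t$ used in (8) also gives
$$m-1\le\sum_{t\le T}\frac1{n_t}\le2SA(1+\ln T).$$
Together with (8), Lemma 6 with $W=O(\Gamma\ell_T)$ now proves the bound. The total failure probability is at most $\delta/3+\delta/6+\delta/2=\delta$. ∎
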